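# FEATURE FORMATION FROM FINITE DATA IN QUADRATIC NETWORKS: THE OPTIMAL RATE AND A $d\log^2 d$ THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network has to form its features from a finite dataset, which it reuses throughout training. For quadratic networks, recent work gives an explicit law for the subspace of learned features, but only with infinitely many samples. We determine how much data this law needs. Take $n\ge d$ isotropic Gaussian inputs in dimension $d$, a random initial subspace, and a low-rank teacher with an eigenvalue gap at the student's width. The largest deviation of gradient flow from the law, over all times and all bounded initial amplitudes, is of order $\min\{1,\sqrt{d/n}\,\log d\}$. We prove matching upper and lower bounds, so the law survives sampling exactly when $n\gg d\log^2 d$. In this regime we obtain the formation time and silent-alignment window of each feature. At small initialization, the early direction law obeys the same upper bound for sub-Gaussian inputs with general covariance and fourth moments.

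## 1 INTRODUCTION

A randomly initialized network knows very little about the directions that matter for its task. In dimension $d$, its overlap with each of them is about $d^{-1/2}$, and feature formation amplifies these overlaps. A finite dataset adds an error to the gradient that can be far larger than the overlaps themselves. Does the network still acquire the features predicted by the population theory, in the same order and at the same times?

Anonymous (2026) developed that theory for quadratic networks. Its central result is a direction law: the student subspace at time $t$ is the span of $e^{tH_\star}U_0$, where $U_0$ is the initial frame and $H_\star$ is an effective teacher. For isotropic Gaussian inputs the law is exact at all times and for all initial amplitudes (their Theorems B.1 and C.1). For general inputs it holds at small initialization until the amplitudes grow (their Theorem D.2). These results assume the population loss, and finite datasets are examined only in simulations.

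We remove this assumption and find the exact order of the resulting error.

- For isotropic Gaussian inputs, the law holds with error $O(\sqrt{d/n}\,\log d)$, simultaneously for all times and all bounded initial amplitudes. The constant is polynomial in the width and teacher rank, which may therefore grow with $d$ (Section 3.1).
- This rate cannot be improved. With at most a constant times $d\log^2d$ samples, the student departs from the predicted subspace by a constant angle (Section 3.3).
- Above this threshold, each feature forms at its population time and has its own silent window, however small the initialization (Section 3.4).
- For general sub-Gaussian inputs, the early law holds at the same rate (Section 4).

## 2 Model and the sampling force

The teacher matrix $M_\star\succeq0$ has rank $r$, eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $v_j$. Write $V=(v_1,\dots,v_r)$. The student has weights $W\in\mathbb R^{d\times k}$ and output $x^\top Mx-\operatorname{tr}(M\Sigma)$, where $M=WW^\top$ and $\Sigma$ is the input covariance. Given i.i.d. mean-zero inputs $x_1,\dots,x_n$, define for symmetric $A$

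$$\hat H_A=\frac1{2n}\sum_{i=1}^n\big(x_i^\top Ax_i-\operatorname{tr}(A\Sigma)\big)(x_ix_i^\top-\Sigma),\qquad H_A=\mathbb E\hat H_A .$$

We abbreviate $\hat H_\star=\hat H_{M_\star}$ and $H_\star=H_{M_\star}$. Up to a constant change of time, gradient flow on the empirical squared loss is

$$\dot W=\hat H_{M_\star-M}W,\qquad W(0)=U_0S_0^{1/2}.\tag{1}$$

Here $U_0$ is a uniformly random orthonormal frame, independent of the data, and $S_0\succ0$. Since $\operatorname{tr}(M\hat H_M)\ge0$,

$$\operatorname{tr}M(t)\le e^{2t\lambda_{\max}(\hat H_\star)}\operatorname{tr}S_0.\tag{2}$$

The solution therefore exists for all time, and (1) preserves the rank of $W$. Let $P(t)$ project onto its range, and let $P_{\rm lin}(t)$ project onto the span of $e^{tH_\star}U_0$. If $S_0=\varepsilon\bar S_0$ and $\varepsilon\to0$, then $W/\sqrt\varepsilon\to e^{t\hat H_\star}U_0\bar S_0^{1/2}$ uniformly on bounded time intervals.

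Following Anonymous (2026), write $M=USU^\top$ with $U^\top U=I$ and $U^\top\dot U=0$. For $x\sim\mathcal N(0,I)$ we have $H_A=A$. Sampling then enters through a single term, which we call the sampling force:

$$F(U,S)=(\hat H_R-R)U,\qquad R=M_\star-USU^\top .$$

Projecting (1) gives

$$\dot U=M_\star U+F-UB,\qquad \dot S=BS+SB-2S^2,\qquad B=U^\top(M_\star U+F)=B^\top.\tag{3}$$

When $F=0$, the directions ignore the amplitudes and $P=P_{\rm lin}$. With finite data the two are coupled. Throughout, we write

$$\zeta=\sqrt{d/n},\qquad t_j=\frac{\log d}{2\lambda_j}\quad(j\le r).$$

## 3 Feature formation from finitely many isotropic inputs

### 3.1 THE PROJECTOR FOLLOWS THE POPULATION LAW AT ALL TIMES

Suppose $\lambda_k>\lambda_{k+1}$, and let $K\ge2$ bound $k$, $r$, $\lambda_1$, $1/\lambda_r$ and $1/(\lambda_k-\lambda_{k+1})$. There is an absolute constant $a$ such that, for $d\ge K^a$ and with probability at least $1-1/K$,

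$$\boxed{\ \sup_{0\prec S_0\preceq KI}\ \sup_{t\ge0}\ \|P(t)-P_{\rm lin}(t)\|\le K^a\sqrt{d/n}\,\log d\ }\tag{4}$$

(Theorem C.1). The bound contains neither a time horizon nor the initialization scale. This matters because small initialization makes the plateaus arbitrarily long. Without a gap, and in particular when $k>r$, the bound at time $t$ is $K^a\zeta(t+\log d)$.

The replicator description carries over too. Up to a factor $2\sqrt k$, the same quantity bounds the total error in the overlaps $p_I=\det(V_I^\top U)^2$, where $V_I=(v_i)_{i\in I}$ and $|I|=k$.

### 3.2 THE FORCE ON A FEATURE IS PROPORTIONAL TO ITS OVERLAP

The sampling force has size $\zeta$, and the flow amplifies a perturbation along a teacher direction by up to $\sqrt d$. A direct perturbation argument would thus require $n\gg d^2$. We prove that the force along each teacher direction is much smaller than its norm:

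$$|v_j^\top F(t)|\lesssim\zeta\Big(\sup_{s\le t}|v_j^\top U(s)|+\frac{\log d}{\sqrt d}\Big).$$

The difficulty is that $U(t)$ depends on every sample. We place all trajectories, for all times and amplitudes, near one set whose Gaussian width does not grow with $d$ or $n$. Versions of this set can be built without a given sample, or without the signs of $v_j^\top x_i$, which restores enough independence (Appendix B). Rescaling each teacher coordinate by its predicted size then makes the population flow nonexpansive, and (4) follows.

### 3.3 THE RATE IS OPTIMAL

Until the first feature forms, almost nothing holds the student in place among the directions that the teacher ignores. The dataset pushes it at speed of order $\zeta$, in a nearly constant direction, for a time of order $\log d$. Theorem D.1 makes this precise. For $n\ge d$, with probability at least $1-1/K$, the left side of (4) is at least

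$$c_K\min\{1,\sqrt{d/n}\,\log d\}.$$

For fixed width and teacher spectrum, the error therefore vanishes in probability as $d\to\infty$ **if and only if** $n/(d\log^2d)\to\infty$.

### 3.4 FORMATION, EXPRESSION AND SILENT ALIGNMENT

Take $S_0=\varepsilon\bar S_0$ and $n\ge Cd\log^2d$. Feature $m\le k$ forms at time $t_m+O(1)$, whatever the value of $\varepsilon\le1$. Its distance from the student subspace then decays at rate at least $\lambda_m-\lambda_{k+1}$, down to a floor of order $\zeta$. The $m$th largest amplitude reaches a small fixed level only after a further time

$$\big(1+O(\zeta)\big)\frac{\log(\varepsilon^{-1}+\log d)}{2\lambda_m}+O(1)$$

(Theorem C.2). Even at $\varepsilon=1$ there is a silent window of order $\log\log d$, because an amplitude shrinks while its direction is still forming.

## 4 Early formation under anisotropy and higher moments

For general inputs, $H_\star$ can have full rank and need not commute with the teacher. Suppose the inputs are sub-Gaussian and the eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ of $H_\star$ have a gap at $k$. Whenever $2b(\gamma_1+C\zeta)<1$, Theorem E.1 gives

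$$\limsup_{\varepsilon\to0}\ \sup_{t\le b\log(1/\varepsilon)}\|P(t)-P_{\rm lin}(t)\|\le C\sqrt{d/n}\,\log d.\tag{5}$$

As $n\to\infty$, the condition on $b$ becomes the population condition $2b\gamma_1<1$. The inputs need no symmetry or independence across coordinates. The isotropic example shows that the rate is optimal over this class.

## 5 Related work

**Population and online dynamics.** The isotropic Riccati solution appears in Martin et al. (2024) and Ben Arous et al. (2025). The latter also obtain feature emergence times for online SGD, where each sample is fresh. Martin et al. (2026) study empirical gradient flow at extensive width with order $d^2$ samples. From Anonymous (2026) we take the direction law, the split of $M$, and the use of graph coordinates.

**Trajectories on reused data.** The closest finite-sample work is Chen et al. (2019), who prove recovery and an approximate state evolution for randomly initialized gradient descent when $k=r=1$ and $n\gtrsim d\log^{13}n$. Han (2025) bounds the distance to the population trajectory in single-index models, with polylogarithmic losses and an amplification factor. His application to phase retrieval requires $n\gg d^2$. Both analyze discrete steps and treat phase retrieval with an uncentered loss, so their settings and ours are not nested. Our bound covers several features, is uniform in the initialization scale, and has the optimal logarithm. Leaving out a sample and randomizing signs are ideas from Ma et al. (2020) and Chen et al. (2019). We apply them to invariant sets rather than to auxiliary trajectories.

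**Spectral and small initialization.** Li et al. (2021) recover low-rank matrices from quadratic measurements after a spectral initialization. Stöger & Soltanolkotabi (2021) and Zhang et al. (2025) relate early training to power iteration. Kovačević et al. (2026) show that spherical flow on the correlation loss of a quadratic neuron fails when $n\ll d\log d$. These results concern what is eventually recovered, whereas our threshold concerns the whole path.

## 6 Conclusion

The population account of feature formation in quadratic networks remains accurate on a dataset of nearly linear size, and $d\log^2d$ is the exact order at which it becomes accurate. Our results concern gradient flow centered with the known covariance. The all-time bound needs isotropic Gaussian inputs and a gap, and we have not optimized its dependence on the ranks. For general inputs we control only the early phase, so the effect of sampling on later reorganization remains open.

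## A CONCENTRATION OF THE SAMPLING FORCE

In all appendices, $K\ge2$ bounds $k$, $r$, $\lambda_1$ and $1/\lambda_r$. Positive constants $C,c$ depend only on $K$ unless stated otherwise, and we assume $d\ge C$. Inputs are $\mathcal N(0,I)$ except in Lemma A.1 and Appendix E. For Gaussian inputs, every $C$ and $1/c$ through the proof of Theorem C.1 is bounded by a fixed power of $K$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Distances and Lipschitz constants on matrix spaces use the Frobenius norm.

The upper bounds on $\|P-P_{\rm lin}\|$ are trivial unless

$$\zeta\log d\le c_1,\tag{6}$$

where the small constant $c_1$ is chosen last. We assume (6) except in Lemma A.1 and Appendix D. Since $\log n=\log d+2\log(1/\zeta)$, it also makes $\zeta\log n$ as small as required.

**Lemma A.1 (Products of linear forms).** *Let $n\ge d$ and $\|a^\top x\|_{\psi_2}\le K|a|$ for all $a$. With probability at least $1-Ce^{-d}$, the following holds for $q\in\{2,4,8\}$, all $\beta\ge1$, and all $J\subseteq[n]$ with $|J|\ge n-1$. If $a_1,\dots,a_q$ lie in the unit ball and at least $q-2$ of them satisfy $\max_{i\in J}|a_l^\top x_i|\le\beta$, then*

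$$\Big|\frac1n\sum_{i\in J}\prod_la_l^\top x_i-\mathbb E\prod_la_l^\top x\Big|\le C(\zeta+\beta^{q-2}\zeta^2).$$

*For standard Gaussian inputs, $C$ is absolute.*

*Proof.* Apply Bernstein's inequality on a $1/4$-net of the sphere and take a union bound over nonempty $I\subseteq[n]$. With probability at least $1-e^{-d}$,

$$\sup_{|a|\le1}\sum_{i\in I}(a^\top x_i)^2\le C\big(d+|I|\log(en/|I|)\big)\quad\text{for all }I.\tag{7}$$

Put $\ell=\log(en/d)$. The right side is at most $C|I|\ell$ when $|I|=\lceil d/\ell\rceil$, and at most $Cd$ when $|I|\le d/\ell$. Choose $h^2=C'\ell$ with $C'$ large. For each $a$ in the unit ball, at most $d/\ell$ samples then have $|a^\top x_i|>h$.

Clip each factor to $[-h,h]$ and call the product $\phi_{\mathbf a}(x)$, where $\mathbf a=(a_1,\dots,a_q)$. Clipping affects only $q$ sets of at most $d/\ell$ samples. On these sets, bound $q-2$ factors by $\beta$ and apply Cauchy–Schwarz and (7) to the other two. The empirical average changes by at most $C\beta^{q-2}\zeta^2$. The expectation changes by at most $Ce^{-ch^2}\le C\zeta$. Restoring an omitted sample to the clipped average costs at most $h^q/n\le C\zeta$.

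It remains to treat the clipped average over all samples. We have $|\phi_{\mathbf a}|\le h^q$ and $\phi_0=0$. Hölder's inequality gives $\mathbb E(\phi_{\mathbf a}-\phi_{\mathbf a'})^2\le C|\mathbf a-\mathbf a'|^2$. Chain from $0$ through $2^{-j}$-nets of cardinality at most $e^{Cdj}$, for $1\le j\le j_0=\lceil2\ell\rceil$. By Bernstein's inequality, outside probability $e^{-dj}$ every link at level $j$ deviates from its mean by at most

$$C\big(2^{-j}\sqrt j\,\zeta+h^qj\zeta^2\big).$$

These terms sum to at most $C(\zeta+\ell^6\zeta^2)\le C\zeta$. By (7) with $I=[n]$, the remainder after level $j_0$ has empirical average and mean at most $Ch^{q-1}2^{-j_0}\le C\zeta$. □

Set $\beta=C_\beta\sqrt{\log n}$, where the large constant $C_\beta$ is fixed in Proposition B.2. Define the compact convex sets

$$\mathcal U=\{U:\|U\|\le1,\ \max_i|U^\top x_i|\le2\beta\},\qquad\mathcal S=\{S=S^\top:\|S\|\le2K\}.$$

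Let $\mathcal U^{(i)}$ omit the $i$th constraint, and let $F^{(i)}$ omit the $i$th summand of $\hat H_R$. Write $\rho_i=x_i^\top Rx_i-\operatorname{tr}R$. For $j\le r$, let $g_j(U,S)$ be the $n\times k$ matrix whose $i$th row is $n^{-1/2}|v_j^\top x_i|\,\rho_i\,x_i^\top U$.

**Lemma A.2 (Regularity of the force).** *With probability at least $1-C/d$:*

1. *$\max_i|V^\top x_i|\le\beta$ and $\max_i|x_i|^2\le C(d+\log n)$.*
2. *$F$ on $\mathcal U\times\mathcal S$, and every $F^{(i)}$ on $\mathcal U^{(i)}\times\mathcal S$, have Frobenius norm and Lipschitz constant at most $C_F\zeta$. Here $C_F\ge1$ does not depend on $C_\beta$.*
3. *Every $g_j$ is $(C\log d)$-Lipschitz on $\mathcal U\times\mathcal S$.*

*Proof.* Part 1 follows from Gaussian tails. Call a vector in the unit ball incoherent if its products with the retained samples are at most $2\beta$ in absolute value. Let

$$e(a,b,u,u')=u'^\top(\hat H_A-A)u,\qquad A=\tfrac12(ab^\top+ba^\top).$$

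This multilinear form is a combination of the deviations in Lemma A.1 with $q=2,4$, plus $O(1/n)$ if a sample is omitted. By (6), $\beta^2\zeta\le1$. Hence $|e|\le C\zeta$ on the unit ball whenever two arguments are incoherent.

Column $l$ of $F$, tested against a unit vector $u'$, equals

$$\sum_{j\le r}\lambda_je(v_j,v_j,u_l,u')-\sum_{a,b\le k}S_{ab}\,e(u_a,u_b,u_l,u').$$

Each term has three incoherent arguments. Differentiating in $(U,S)$ replaces at most one of them, which proves part 2.

Likewise, an entry of the derivative of $\sqrt n\,g_j$ is, up to sign, a sum of at most $C$ products of two or four linear forms in $x_i$. All but at most one form in each product are incoherent. Squaring and using $q=4,8$ bounds the Lipschitz constant by $C(1+\beta^3\zeta)\le C\log d$. □

## B AN ENVELOPE FOR ALL TRAJECTORIES

The Gaussian width of a compact set is $w(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\langle g,a\rangle$, with $g$ standard Gaussian. It is additive over Minkowski sums and Cartesian products, and unchanged by convex hulls. We use three standard facts (Vershynin, 2018):

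- An $L$-Lipschitz map multiplies width by at most $L$ (Sudakov–Fernique).
- A set containing $0$ has radius at most $\sqrt{2\pi}$ times its width.
- An $L$-Lipschitz function of $g$ exceeds its mean by $Lu$ with probability at most $2e^{-cu^2}$.

The next lemma uses the contraction principle for sets of Hutchinson (1981).

**Lemma B.1 (Invariant envelope).** *Let $\mathcal A\subset\mathbb R^N$ and $\Theta\subset\mathbb R^{N'}$ be nonempty and compact, and let $\Phi:\mathbb R^N\times\Theta\to\mathbb R^N$ be $\frac12$-Lipschitz. Put $\Psi(\mathcal T)=\mathcal A+\operatorname{conv}\Phi(\mathcal T\times\Theta)$. There is a unique nonempty compact set $\mathcal E$ with $\Psi(\mathcal E)=\mathcal E$, and*

$$w(\mathcal E)\le2w(\mathcal A)+w(\Theta).$$

*If every point of a compact set $\mathcal T$ is within $\eta$ of $\Psi(\mathcal T)$, then every point of $\mathcal T$ is within $2\eta$ of $\mathcal E$.*

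*Proof.* Write $\operatorname{ex}(\mathcal T,\mathcal T')=\sup_{z\in\mathcal T}\operatorname{dist}(z,\mathcal T')$. Taking convex hulls and adding $\mathcal A$ do not increase this quantity, so $\Psi$ at least halves it. Thus $\Psi$ is a contraction in the Hausdorff metric and has a unique fixed point. Its width satisfies $w(\mathcal E)\le w(\mathcal A)+\frac12(w(\mathcal E)+w(\Theta))$. Finally, $\operatorname{ex}(\mathcal T,\mathcal E)\le\eta+\frac12\operatorname{ex}(\mathcal T,\mathcal E)$. □

Let $\Pi=I-VV^\top$, and define $\Gamma$ by $\partial_t\Gamma(s,t)=-\Gamma(s,t)B(t)$ and $\Gamma(s,s)=I_k$. Since $\Pi M_\star=0$, equation (3) gives

$$U(t)=VV^\top U(t)+\Pi U_0\Gamma(0,t)+\int_0^t\Pi F(s)\Gamma(s,t)\,ds.\tag{8}$$

**Proposition B.2 (The force along the trajectory).** *Put $T=1/(12C_F\zeta)$. Given $U_0$, with probability at least $1-1/(2K)$, the conclusions of Lemma A.2 hold, $\max_i|U_0^\top x_i|\le\beta$, and the following is true for all $S_0$ and $\tau$. If for all $t\le\tau$*

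$$(U(t),S(t))\in\mathcal U\times\mathcal S,\qquad\|\Gamma(0,t)\|\le2,\qquad\int_0^t\|\Gamma(s,t)\|\,ds\le4T,\tag{9}$$

*then for all $t\le\tau$ and $j\le r$*

$$\max_i|U(t)^\top x_i|\le\beta,\qquad|v_j^\top F(t)|\le C\zeta\Big(\sup_{s\le t}|v_j^\top U(s)|+\frac{\log d}{\sqrt d}\Big).\tag{10}$$

*Proof.* Take

$$\mathcal A=\{VA+\Pi U_0\Gamma:\|A\|\le1,\ \|\Gamma\|\le2\},\qquad\Theta=\mathcal S\times\{\Gamma:\|\Gamma\|\le1\}.$$

Both sets have dimension and radius at most $C$, so they have width at most $C$. By (9), the integral in (8) is a convex combination of matrices $4T\,\Pi F(s)\Gamma$ with $s\le t$ and $\|\Gamma\|\le1$. Any unused mass is placed at $\Gamma=0$.

*Leaving out a sample.* Let $\pi^{(i)}$ be the nearest-point projection onto $\mathcal U^{(i)}$, and set

$$\Phi^{(i)}(U,S,\Gamma)=4T\,\Pi F^{(i)}(\pi^{(i)}U,S)\,\Gamma.$$

Let $\mathcal E^{(i)}$ be its envelope if this map is $\frac12$-Lipschitz, and $\mathcal A$ otherwise. The first case holds on the event of Lemma A.2, since $4\sqrt2\,TC_F\zeta<\frac12$.

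In either case $\mathcal E^{(i)}$ is independent of $x_i$ and contains $\mathcal A$, hence $0$ and $U_0$. Its width and radius are bounded independently of $C_\beta$. Apply Gaussian concentration to each column, with both signs. For $C_\beta$ large, with probability at least $1-1/n$,

$$\sup_{U\in\mathcal E^{(i)}}|U^\top x_i|\le\beta/2\quad\text{for all }i.$$

Along the trajectory, $\pi^{(i)}U=U$ and $\|F-F^{(i)}\|_F\le C\beta^3(1+|x_i|)/n$. Lemma B.1, applied to $\mathcal T=U([0,\tau])$ and (8), gives

$$|U(t)^\top x_i|\le\frac\beta2+\frac{CT\beta^3(d+\log n)}n\le\frac\beta2+C\beta\Big(\zeta\log n+\frac{\log^2n}{\sqrt{nd}}\Big)\le\beta.$$

*Leaving out signs.* Fix $j\le r$ and condition on all $|v_j^\top x_i|$ and $(I-v_jv_j^\top)x_i$. The signs $\sigma_i$ of $v_j^\top x_i$ remain independent and uniform. The set $\mathcal U_j=\{U\in\mathcal U:v_j^\top U=0\}$ does not depend on them. Neither do the restrictions of $\rho_i$, $\Pi F$ and $g_j$ to $\mathcal U_j\times\mathcal S$. On that set $v_j^\top RU=0$, so

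$$v_j^\top F(U,S)=\frac1{2\sqrt n}\,\sigma^\top g_j(U,S).$$

Let $\pi_j$ be the nearest-point projection onto $\mathcal U_j$, and put $\Phi_j(U,S,\Gamma)=4T\,\Pi F(\pi_jU,S)\Gamma$. Consider the event that $\Phi_j$ is $\frac12$-Lipschitz and $g_j$ is $(C\log d)$-Lipschitz on $\mathcal U_j\times\mathcal S$. It does not depend on the signs, and it contains the event of Lemma A.2.

On this event let $\mathcal E_j$ be the envelope of $\Phi_j$. The set $g_j(\pi_j\mathcal E_j\times\mathcal S)$ contains $0$ and has width at most $C\log d$. By Jensen's inequality, a Rademacher supremum has mean at most $\sqrt{\pi/2}$ times the Gaussian one. Markov's inequality therefore gives, outside probability $1/(4Kr)$,

$$\sup_{\pi_j\mathcal E_j\times\mathcal S}|v_j^\top F|\le\frac{C\log d}{\sqrt n}=C\zeta\frac{\log d}{\sqrt d}.\tag{11}$$

Now fix $t\le\tau$ and put $\eta=\sup_{s\le t}|v_j^\top U(s)|$. The first bound in (10) and $|v_j^\top x_i|\le\beta$ imply $(I-v_jv_j^\top)U(s)\in\mathcal U_j$. Hence $\|U(s)-\pi_jU(s)\|_F\le\eta$ for $s\le t$.

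Replacing $U(s)$ by $\pi_jU(s)$ inside $F$ changes (8) by at most $4TC_F\zeta\eta\le\eta$. By Lemma B.1 with $\mathcal T=U([0,t])$, the frame $U(t)$ is within $2\eta$ of $\mathcal E_j$, and thus within $3\eta$ of $\pi_j\mathcal E_j$. The Lipschitz bound on $F$ and (11) finish the proof. □

## C THE DIRECTION LAW AND ITS TIMESCALES

**Theorem C.1 (Finite-sample direction law).** *There is an absolute constant $a$ such that, for $d\ge K^a$ and with probability at least $1-1/K$, all solutions of (1) with $0\prec S_0\preceq KI$ satisfy*

$$\|P(t)-P_{\rm lin}(t)\|\le K^a\zeta\,(t+\log d)\qquad\text{for all }t\ge0.$$

*If $\lambda_k-\lambda_{k+1}\ge1/K$, the right side can be replaced by $K^a\zeta\log d$.*

*Proof.* We rescale the coordinates, check that the rescaled population frame is well conditioned, and close a bootstrap.

*Rescaled coordinates.* Work in the basis $v_1,\dots,v_d$. If $k>r$, choose $v_{r+1},\dots,v_k$ inside $\operatorname{span}U_0\cap\ker M_\star$. Define

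$$\delta_j(t)=\min\{1,e^{\lambda_jt}/\sqrt d\},\qquad\mu_j(t)=\lambda_j\mathbf 1\{t>t_j\}\qquad(j\le r),$$

and $\delta_j=1$, $\mu_j=0$ for $j>r$. Each $\delta_j$ is nondecreasing in time, and $\mu_1(t)\ge\dots\ge\mu_d(t)$.

Put $D=\operatorname{diag}(\delta_j)$, $L=\operatorname{diag}(\mu_j)$, $Z=D^{-1}U$ and $\tilde F=D^{-1}F$. Subscripts $1$ and $2$ on matrices denote the first $k$ coordinates and the rest. Equation (3) becomes $\dot Z=LZ+\tilde F-ZB$. The graph matrix $X=Z_2Z_1^{-1}$ therefore obeys

$$\dot X=L_2X-XL_1+(\tilde F_2-X\tilde F_1)Z_1^{-1}.\tag{12}$$

The linear part propagates from time $s$ to time $t$ with norm at most $\exp\int_s^t(\mu_{k+1}-\mu_k)\le1$. In the gap case, this norm is at most $e^{-(t-\max\{s,t_k\})_+/K}$.

Write $U_0=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. The smallest singular value of an $m\times m$ standard Gaussian matrix is below $s/\sqrt m$ with probability $O(s)$. Thus, with probability at least $1-1/(2K)$, the matrix $\sqrt d\,V^\top U_0$ has norm at most $C$, and its first $\min\{k,r\}$ rows have smallest singular value at least $c$. If $k>r$, the remaining rows of $Z_1(0)$ are orthonormal and orthogonal to these. In both cases,

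$$\|Z(0)\|+\|Z_1(0)^{-1}\|\le C.$$

We work on this event and that of Proposition B.2. The rest of the proof is deterministic.

*The population frame.* Let $X^\circ$ solve (12) from $X(0)$ with $\tilde F=0$, so that $\|X^\circ(t)\|\le C$. The range of $P_{\rm lin}(t)$ is spanned by

$$N^\circ=D\binom I{X^\circ}=e^{tM_\star}U_0Z_1(0)^{-1}e^{-\int_0^tL_1}.$$

The first expression gives $|N^\circ y|\ge|D_1y|$. The second gives $|N^\circ y|\ge c|e^{-\int_0^tL_1}y|$, because $e^{tM_\star}\succeq I$. For each $j\le k$, either $\delta_j(t)=1$ or $\int_0^t\mu_j=0$. Hence $\sigma_{\min}(N^\circ(t))\ge2c_*$ at all times, for a constant $c_*>0$.

*Bootstrap.* Let $\tau_\star=\infty$ in the gap case. Otherwise let $\tau_\star=c_2/\zeta\le T$ with $c_2$ small, since the claim is trivial at later times. Suppose that on $[0,\tau]$, with $\tau\le\tau_\star$,

$$(U,S)\in\mathcal U\times\mathcal S,\qquad Z_1\text{ is invertible},\qquad\|X-X^\circ\|\le c_*.\tag{13}$$

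The matrix $N=D\binom IX=UZ_1^{-1}$ has the same singular values as $Z_1^{-1}$, and $\|N-N^\circ\|\le c_*$. Therefore

$$\|Z\|+\|Z_1^{-1}\|\le C,\qquad|v_j^\top U(t)|\le C\delta_j(t).\tag{14}$$

We next verify (9). Lemma A.2 gives $B\succeq U^\top M_\star U-C_F\zeta I$, so $\|\Gamma(s,t)\|\le2$ for $s\le t\le T$. This suffices without a gap. With a gap we have $t_k\le T$ by (6). For $t\ge t_k$, the first $k$ rows of $U$ equal $Z_1$, so (14) gives $B\succeq cI$. Thus $\|\Gamma\|\le2$ and $\int_0^t\|\Gamma(s,t)\|\,ds\le2(t_k+1/c)\le4T$.

Proposition B.2 now applies. Combining (10), (14) and the monotonicity of $\delta_j$ gives

$$\|\tilde F(t)\|\le C\nu(t),\qquad\nu(t)=\zeta\big(1+e^{-\lambda_rt}\log d\big).\tag{15}$$

Variation of constants in (12) yields

$$\|X(t)-X^\circ(t)\|\le\begin{cases}C\zeta(t+\log d)&\text{in general},\\ C\zeta\log d&\text{in the gap case}.\end{cases}\tag{16}$$

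This is at most $c_*/2$ when $c_1$ and $c_2$ are small. The other conditions in (13) also hold with room to spare. Equation (10) improves $2\beta$ to $\beta$, and (14) bounds $Z_1^{-1}$. The largest amplitude satisfies $\dot s_1\le2s_1(\|B\|-s_1)$ almost everywhere, so $s_1\le K+1<2K$. Since (13) holds initially, continuity extends it up to $\tau_\star$.

Finally,

$$\|P-P_{\rm lin}\|=\|(I-P_{\rm lin})(N-N^\circ)Z_1\|\le C\|X-X^\circ\|,$$

and (16) proves the theorem. □

For the overlap claim in Section 3.1, let $\theta_l$ be the principal angles between the two subspaces. By Cauchy–Binet, their vectors of $k\times k$ minors are unit vectors with inner product $\pm\prod_l\cos\theta_l$. Cauchy–Schwarz gives

$$\sum_I|p_I-p_I^{\rm lin}|\le2\Big(1-\prod_l\cos^2\theta_l\Big)^{1/2}\le2\sqrt k\,\|P-P_{\rm lin}\|.$$

### C.1 Formation and expression of each feature

In this subsection, constants may also depend on the smallest nonzero difference among $\lambda_1,\dots,\lambda_k$.

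**Theorem C.2 (Feature-specific timescales).** *Suppose $\lambda_k-\lambda_{k+1}\ge1/K$ and $n\ge Cd\log^2d$. Let $S_0=\varepsilon\bar S_0$ with $0<\varepsilon\le1$ and $K^{-1}I\preceq\bar S_0\preceq KI$. On the event in the proof of Theorem C.1, for every $m\le k$,*

$$|P(t)v_m|\le Ce^{-\lambda_m(t_m-t)}\quad(t\le t_m),$$

$$|(I-P(t))v_m|\le Ce^{-(\lambda_m-\lambda_{k+1})(t-t_m)}+C\zeta\quad(t\ge t_m).$$

*For $t\ge t_m$, the $m$th largest eigenvalue of $S$ satisfies $c\,f_+(t)\le1/s_m(t)\le Cf_-(t)$, where*

$$f_\pm(t)=1+(\varepsilon^{-1}+\log d)\,e^{-2(\lambda_m\pm C\zeta)(t-t_m)}.$$

*Proof.* The first bound is (14). For $t\ge t_m$, column $m$ of $N$ lies in the student subspace and differs from $v_m$ by at most $|Xe_m|$. In (12), this column contracts at rate at least $\lambda_m-\lambda_{k+1}$. Its forcing is at most $C\nu\le C\zeta$, since $t\ge t_1$. This proves the second bound.

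For the amplitudes, let $y$ solve $\dot y=By$. Equation (3) gives $\frac d{dt}(y^\top S^{-1}y)=2|y|^2$, so

$$y(t)^\top S(t)^{-1}y(t)=y(0)^\top S_0^{-1}y(0)+2\int_0^t|y(s)|^2ds.\tag{17}$$

The vector $z=Z_1y$ has norm comparable to $|y|$ and solves $\dot z=(L_1+\tilde F_1Z_1^{-1})z$.

Split $z$ into the coordinates $z_+$ with $\lambda_j\ge\lambda_m$ and the remaining coordinates $z_-$. While $\theta=|z_-|/|z_+|\le1$, (15) gives

$$\dot\theta\le-c\,\mathbf 1\{t>t_m\}\,\theta+C\nu.$$

If $z_-(0)=0$, then $\theta\le C\zeta\log d<1$ at all times, and $\frac d{dt}\log|z_+|\ge\mu_m-C\nu$. We obtain a space of solutions of dimension at least $m$ on which

$$|y(s)|\le C|y(t)|\,e^{-\int_s^t(\mu_m-C\zeta)}\qquad(s\le t).$$

Now let $z_+$ contain only the coordinates with $\lambda_j>\lambda_m$, and impose $z_+(t)=0$. The same estimate, run backward for $|z_+|/|z_-|$, keeps this ratio below $1$ on $[0,t]$. Hence $\frac d{ds}\log|z_-|\le\mu_m+C\nu$. We obtain a space of dimension at least $k-m+1$ on which

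$$|y(s)|\ge c|y(t)|\,e^{-\int_s^t(\mu_m+C\zeta)}\qquad(s\le t).$$

Insert these bounds in (17), split the integral at $t_m$, and use $\zeta t_m\le C$. The Rayleigh quotient of $S(t)^{-1}$ is at most $Cf_-(t)$ on the first space and at least $cf_+(t)$ on the second. The Courant–Fischer theorem finishes the proof. □

## D THE MATCHING LOWER BOUND

**Theorem D.1 (Drift before the first feature).** *Let $n\ge d\ge C$. With probability at least $1-1/K$,*

$$\sup_{t\le t_1/2}\|P(t)-P_{\rm lin}(t)\|\ge c\min\{1,\zeta\log d\}$$

*for $S_0=\varepsilon I$ and all sufficiently small $\varepsilon$. If $n\ge Cd\log^2d$, it holds for every $0\prec S_0\preceq KI$.*

*Proof.* We use finitely many events, each with failure probability a small multiple of $1/K$, enlarging $K$ in the earlier results as needed.

Let $E=\hat H_\star-M_\star$, and let $u$ be the first column of $U_0$. Let $\Pi'$ project onto the orthogonal complement of $\operatorname{span}(V,U_0)$, so that $\Pi'P_{\rm lin}(t)=0$. With $y_i=x_i^\top M_\star x_i-\operatorname{tr}M_\star$,

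$$\Pi'Eu=\frac1{2n}\sum_iy_i(u^\top x_i)\,\Pi'x_i.$$

Given $U_0$, the vectors $\Pi'x_i$ are standard Gaussian in dimension at least $d-k-r$ and independent of their coefficients. Also $\mathbb E[y_i^2(u^\top x_i)^2]\ge2\|M_\star\|_F^2$. Chebyshev's inequality, applied to the squared coefficients and then to the Gaussian norm, gives

$$|\Pi'Eu|\ge c\zeta.\tag{18}$$

*Case 1: $\zeta\log d\le c_3$, for a small constant $c_3$.* Put $t=t_1/2$ and $\xi=(d^{-1/4}+\zeta)\log d$. For $s\le t$, (14) gives $\|M_\star U(s)\|\le Cd^{-1/4}$. Equation (3) and Lemma A.2 then give

$$\int_0^t\|B\|+\|U(s)-U_0\|+\|\Gamma(s,t)-I\|\le C\xi.$$

The inequality $\frac d{ds}s_1^{-1}\ge2-2\|B\|s_1^{-1}$ implies $\|S(s)\|\le C/(1+s)$. Since $F(U_0,0)=EU_0$ and $F$ is $C_F\zeta$-Lipschitz, (8) yields

$$\|\Pi'U(t)-t\,\Pi'EU_0\|\le C\zeta\big(t\xi+\log(1+t)\big).$$

For $c_3$ small and $d$ large, (18) gives $\|P(t)-P_{\rm lin}(t)\|\ge\|\Pi'U(t)\|\ge c\zeta\log d$.

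*Case 2: $c_3/\log d<\zeta\le1$.* Put $\alpha=c_3/(4\lambda_1)$ and $t=\alpha/\zeta\le t_1/2$. Since $\|V^\top U_0\|\le C/\sqrt d$, we have $\|P_{\rm lin}(t)-P(0)\|\le Cd^{-1/4}$. The limit of the student subspace as $\varepsilon\to0$ contains $z=e^{t\hat H_\star}u$. It suffices to show that $z$ makes an angle of at least $c$ with $\operatorname{span}U_0$.

Write $E=n^{-1}\sum_iQ_i$ with independent centered summands. Gaussian moments give $\|\mathbb EQ_i^2\|\le Cd$ and $\mathbb E\operatorname{tr}Q_i^4\le Cd^4$. Expanding and using $\operatorname{tr}(Q_1Q_2Q_1Q_2)\le\operatorname{tr}(Q_1^2Q_2^2)$,

$$\mathbb E\operatorname{tr}E^4\le n^{-3}\mathbb E\operatorname{tr}Q_1^4+3n^{-2}\operatorname{tr}\big[(\mathbb EQ_1^2)^2\big]\le Cd\zeta^4.$$

In the present case also $\operatorname{tr}M_\star^4\le Cd\zeta^4$. Since $u$ is uniform and independent of the data, Markov's inequality gives $u^\top\hat H_\star^4u\le C\zeta^4$.

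Fix the data and $u$, and let $\Xi$ be distributed as the spectral measure of $\hat H_\star/\zeta$ at $u$. Then $\mathbb E\Xi^4\le C$, while (18) gives $\operatorname{Var}\Xi\ge c$. With $f=e^{\alpha\Xi}/|z|$, we have $\big|z/|z|-u\big|^2=\mathbb E(f-1)^2$.

Suppose this is at most $\eta^3$, with $\eta\le\frac12$. Then $|f-1|\le\eta$ with probability at least $1-\eta$, which confines $\Xi$ to an interval of length $4\eta/\alpha$. The fourth-moment bound gives $\operatorname{Var}\Xi\le C(\eta^2/\alpha^2+\sqrt\eta)$. This is impossible for a sufficiently small constant $\eta$. Hence $0<u^\top z/|z|\le1-c$.

Given the data and $u$, the other columns of $U_0$ form a uniform frame in $u^\perp$. By Markov's inequality they capture at most a fraction $C/d$ of $|z|^2$. Thus $|(I-P(0))z|\ge c|z|$. □

## E THE EARLY PROJECTOR FOR GENERAL INPUTS

**Theorem E.1 (Finite-sample early law).** *Suppose $\|a^\top x\|_{\psi_2}\le K|a|$ for all $a$, and $\gamma_k-\gamma_{k+1}\ge1/K$. Let $S_0=\varepsilon\bar S_0$. With probability at least $1-1/K$, (5) holds for every $\bar S_0\succ0$ and every $b>0$ with $2b(\gamma_1+C\zeta)<1$.*

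*Proof.* Each event below is again given a failure probability that is a small multiple of $1/K$. We have $\|H_\star\|\le C$ and $\max_i|V^\top x_i|\le C\sqrt{\log n}$. Lemma A.1 with $q=2,4$ then gives $\|\hat H_\star-H_\star\|\le C\zeta$.

Work in the eigenbasis of $H_\star=H_1\oplus H_2$, where $H_1$ is $k\times k$. The leading $k$-dimensional eigenspaces of $H_\star$ and $\hat H_\star$ are related by an orthogonal $Q$ with $\|Q-I\|\le C\zeta$ (Davis & Kahan, 1970). Hence

$$Q^\top\hat H_\star Q=\hat H_1\oplus\hat H_2,\qquad\|\hat H_l-H_l\|\le C\zeta.$$

Let $\operatorname{span}U_0=\operatorname{span}G$, with $G$ standard Gaussian and independent of the data. Put $\hat G=Q^\top G$, $T'=K\log d$ and $\omega(t)^2=\sum_{j\ge k}e^{2\gamma_jt}$.

*The initial frame.* Gaussian bounds and Markov's inequality give

$$\|G_1\|+\|G_1^{-1}\|\le C,\qquad\|\hat G_1-G_1\|\le C\zeta.$$

Let $\xi_j^\top$ be the rows of $G$. By the strong law of large numbers, there are constants such that, with the required probability, $cmI\preceq\sum_{j\le m}\xi_j\xi_j^\top\preceq CmI$ for all $m\ge k$. Summation by parts against the nonincreasing weights $\min\{e^{2\gamma_jt},e^{2\gamma_kt}\}$ gives, for all $t\ge0$,

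$$\sigma_{\min}(e^{tH_\star}G)\ge c\,\omega(t),\qquad\|e^{tH_2}G_2\|\le C\omega(t).\tag{19}$$

*The lower block.* Let $J$ select the last $d-k$ coordinates, and put $\Delta_t=e^{t\hat H_2}JQ^\top-e^{tH_2}J$. In both the operator and Frobenius norms, denoted here by $\|\cdot\|_\bullet$, Hölder's inequality for Schatten norms gives

$$\|e^{(t-s)\hat H_2}(\hat H_2-H_2)e^{sH_2}\|_\bullet\le C\zeta\,\|e^{t\hat H_2}\|_\bullet^{1-s/t}\|e^{tH_2}\|_\bullet^{s/t}.$$

Weyl's inequality gives $\|e^{t\hat H_2}\|_\bullet\le e^{C\zeta t}\|e^{tH_2}\|_\bullet$. Use Duhamel's formula, and then $\dot\Delta_t=H_2\Delta_t+(\hat H_2-H_2)e^{t\hat H_2}JQ^\top$. For $t\le T'+1$ we obtain

$$\|\Delta_t\|_F+\|\dot\Delta_t\|_F\le C\zeta T'\omega(t),\qquad\|\Delta_t\|\le C\zeta T'e^{-t/K}\omega(t).$$

For an integer $0\le l\le T'$, consider $\sup_{l\le t\le l+1}\|\Delta_tG\|_F/\omega(t)$ as a function of $G$. Since $\omega$ changes by a bounded factor on a unit interval, the first estimate bounds its mean by $C\zeta T'$. The second bounds its Lipschitz constant by $C\zeta T'e^{-l/K}$. The Gaussian concentration bounds are therefore summable in $l$, and

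$$\|e^{t\hat H_2}\hat G_2-e^{tH_2}G_2\|\le C\zeta T'\omega(t)\qquad\text{for all }t\le T'.\tag{20}$$

*The upper block.* For each $t\le T'$ there is a matrix $A$ with

$$e^{t\hat H_1}=Ae^{tH_1}A^\top,\qquad\|A-I\|\le C\zeta T'.\tag{21}$$

To see this, let $H(s)=H_1+s(\hat H_1-H_1)$ have eigenvalues $h_a$. Solve $\partial_se^{tH(s)}=Ye^{tH(s)}+e^{tH(s)}Y$ for symmetric $Y$. In the eigenbasis of $H(s)$,

$$Y_{ab}=(\hat H_1-H_1)_{ab}\,\frac{\tanh(t(h_a-h_b)/2)}{h_a-h_b},$$

where the fraction is $t/2$ if $h_a=h_b$. Hence $\|Y\|_F\le C\zeta t$. Integrating $\partial_sA=YA$ over $[0,1]$ from the identity proves (21).

*Comparing the subspaces.* Let $\Omega=\operatorname{diag}(\max\{e^{\gamma_jt},\omega(t)\})_{j\le k}$, and set

$$N=e^{tH_\star}G\,G_1^{-1}\Omega^{-1},\qquad\hat N=Q^\top e^{t\hat H_\star}G\,(A^\top\hat G_1)^{-1}\Omega^{-1}.$$

Their upper blocks are $e^{tH_1}\Omega^{-1}$ and $Ae^{tH_1}\Omega^{-1}$. Equations (19)–(21) give $\|N\|\le C$ and $\|Q\hat N-N\|\le C\zeta T'$.

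Moreover, $|Ny|\ge|e^{tH_1}\Omega^{-1}y|$, and (19) gives $|Ny|\ge c\,|\omega\Omega^{-1}y|$. In each coordinate one of these two diagonal weights equals $1$, so $\sigma_{\min}(N)\ge c$. The projectors onto the spans of $e^{t\hat H_\star}U_0$ and $e^{tH_\star}U_0$ thus differ by at most $C\zeta T'$ on $[0,T']$. The first of them is the uniform limit of $P(t)$ on this interval as $\varepsilon\to0$.

*Later times.* By (2) and the condition on $b$, we have $\hat H_{M(t)}\to0$ uniformly on $t\le b\log(1/\varepsilon)$. For small $\varepsilon$, the matrix driving (1) is therefore within $C\zeta$ of $H_\star$ on this whole interval.

Let $X$ and $X^\circ$ be the graph matrices of $P$ and $P_{\rm lin}$ over the first $k$ coordinates. At time $T'$,

$$\|X^\circ\|\le C\sqrt d\,e^{-T'/K}=Cd^{-1/2},\qquad\|X-X^\circ\|\le C\zeta T'.$$

While $\|X\|\le1$, we have $\dot X=H_2X-XH_1+O(\zeta)$, and $X^\circ$ solves the same equation without the last term. The linear part contracts at rate at least $1/K$. Hence $\|X-X^\circ\|\le C\zeta T'$ and $\|X\|<1$ persist up to time $b\log(1/\varepsilon)$. Since $\|P-P_{\rm lin}\|\le\|X-X^\circ\|$, this proves (5). □
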